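\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Conv}{\mathscr{C}_{\Hs}}
\newcommand{\BVr}{BV^{r}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oc}[1]{\mathopen{]}#1\mathclose{]}}
\newcommand{\oo}[1]{\mathopen{]}#1\mathclose{[}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title[Sweeping processes with prescribed jumps]{A direct proof of well-posedness for sweeping processes with prescribed jumps}
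\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recupero and Santambrogio showed that a convex sweeping process of bounded variation stays well posed if its solution is reset, at countably many times, by nonexpansive maps with summable displacements. We give a short and elementary proof of this theorem and of the accompanying variation and contraction estimates. The proof does not use Moreau's theorem on classical sweeping processes, which it includes as a special case. It also gives an error bound for a time discretization.
\end{abstract}

\maketitle

\section{Introduction}

Moreau's sweeping process describes a point $y(t)$ of a real Hilbert space $\Hs$ which is pushed along by a moving closed convex set $\C(t)$, $t\in[a,b]$. Suppose that $\C$ is right continuous and of bounded variation for the Hausdorff distance. Given $y_0\in\C(a)$, one looks for a right continuous function $y$ of bounded variation, a positive measure $\mu$ and a density $v$ with
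\begin{equation}\label{classical}
 y(a)=y_0,\qquad y(t)\in\C(t),\qquad \D y=v\mu,\qquad
 -v(t)\in N_{\C(t)}(y(t))\quad\text{$\mu$-a.e.},
\end{equation}
where $N$ denotes the normal cone. Moreau \cite{Mor77} solved this problem by successive projections, the \emph{catching-up algorithm}. For later developments see the monograph \cite{Mon93}, the papers \cite{EdmThi06,AdlHadThi14,AdlNacThi17} on perturbed and nonconvex problems, \cite{Rec24} on reduction to the Lipschitz case, and \cite{GarVil26} on integral formulations.

At a discontinuity of $\C$, problem \eqref{classical} forces $y(t)=\Proj_{\C(t)}(y(t-))$. Recupero and Santambrogio \cite{RecSan18} replaced this rule, on a set $S$ of times, by
\[
 y(t)=g_t(y(t-)),\qquad t\in S,
\]
with given nonexpansive maps $g_t:\C(t-)\to\C(t)$. Assuming that the displacements of these maps are summable, they proved existence, uniqueness, a contraction property and a bound on the variation. A nonexpansive jump rule had also been studied in \cite{MRST15}, for a Skorokhod problem in a fixed domain with nonempty interior.

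The only proof of this theorem that we know of is the original one, and it has several layers. It starts from Moreau's theorem. It derives an integral form of the inclusion from a measurable selection theorem and a differentiation theorem for measures, and it obtains bounded densities from the vector Radon--Nikodym theorem. It then glues classical solutions to treat finite sets $S$. A further limit, based on the Dunford--Pettis theorem for vector measures, gives the general case.

The purpose of this paper is to replace all these layers, including the appeal to Moreau's theorem, by a single approximation. There are two points. First, we take the variation measure of $\C$ and \emph{replace} its mass at each $t\in S$ by the maximal displacement of $g_t$. The resulting measure $\mu$ need not control the Hausdorff distance. It does control the growth of the distance from a fixed point to $\C(t)$, and nothing more is needed. The variation bound then follows from $\norm{v}\le1$. Second, each step of the algorithm projects onto the \emph{left limit} $\C(t_i-)$ and then applies $g_{t_i}$. At a common node, two approximations therefore cannot move apart, and the inequality that gives uniqueness also gives convergence. Apart from basic integration theory, we use only projections and weak compactness in Hilbert spaces.

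The other ingredients are known. The algorithm is a variant of Moreau's. Interpolating it linearly with respect to a measure, proving a Cauchy estimate, and passing to the limit by convexity is an established method, for which see \cite{EdmThi06,AdlHadThi14,AdlNacThi17}. The identity behind Lemma \ref{L:energy} is due to Moreau \cite{Mor76}, and we include its proof. The uniqueness argument is that of \cite{RecSan18}, as is the observation that projections are admissible jump maps.

Section \ref{S:prel} fixes the notation. Section \ref{S:main} states the theorem and explains two small corrections that its original wording requires. The proof is in Section \ref{S:proofs}, and Section \ref{S:appl} records two consequences.

\section{Preliminaries}\label{S:prel}

Throughout, $a<b$ are real numbers and $\Hs$ is a real Hilbert space, not necessarily separable. A map is \emph{nonexpansive} if it is $1$-Lipschitz. Finite sets count as countable. Unless otherwise specified, a \emph{measure} is a finite positive Borel measure on $[a,b]$.

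\subsection{Variation in a metric space}
Let $(X,d)$ be a complete metric space, where $d$ may take the value $\infty$. For $f:[a,b]\to X$, let $\V(f,[s,t])$ be the supremum of $\sum_i d(f(t_{i-1}),f(t_i))$ over the finite subdivisions of $[s,t]$. We write $\BVr([a,b];X)$ for the set of right continuous $f$ with $\V(f,[a,b])<\infty$. Such an $f$ has a left limit $f(t-)$ at each $t>a$. The function $t\mapsto\V(f,[a,t])$ is nondecreasing and right continuous, and its Stieltjes measure $\rho_f$ satisfies
\begin{equation}\label{rho}
 \rho_f(\{a\})=0,\qquad \rho_f(\oc{s,t})=\V(f,[s,t]),\qquad
 \rho_f(\{t\})=d(f(t-),f(t))
\end{equation}
for $a\le s<t\le b$ (see, e.g., \cite{Chi97}).

\subsection{Convex sets}
Let $\Conv$ be the family of nonempty closed convex subsets of $\Hs$. It is complete for the Hausdorff distance $d_H$ \cite[Chapter II]{CasVal77}, and
\begin{equation}\label{dist}
 |d(z,\K)-d(z,\K')|\le d_H(\K,\K')\qquad \forall z\in\Hs,\quad\forall \K,\K'\in\Conv .
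\end{equation}
The normal cone to $\K\in\Conv$ at $x\in\K$ is
\[
 N_\K(x):=\{u\in\Hs\ :\ \ip{u}{z-x}\le0\ \ \forall z\in\K\}.
\]
The projection $\Proj_\K$ is nonexpansive and satisfies
\begin{equation}\label{proj}
 x-\Proj_\K(x)\in N_\K(\Proj_\K(x))\qquad\forall x\in\Hs .
\end{equation}
In any Hilbert space, bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed.

\subsection{Differential measures}
For $y\in\BVr([a,b];\Hs)$, the vector measure $\D y$ is determined by $\D y(\{a\})=0$ and $\D y(\oc{s,t})=y(t)-y(s)$. Let $\mu$ be a measure and let $v$ belong to the Bochner space $L^1(\mu;\Hs)$. If $\D y=v\mu$, then
\begin{equation}\label{primitive}
 y(t)=y(a)+\int_{\oc{a,t}}v\de\mu\qquad\forall t\in[a,b].
\end{equation}
Conversely, any $y$ of the form \eqref{primitive} lies in $\BVr([a,b];\Hs)$ and satisfies
\begin{equation}\label{primitive2}
 \V(y,[s,t])\le\int_{\oc{s,t}}\norm{v}\de\mu,\qquad y(t)-y(t-)=\mu(\{t\})\,v(t)
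\end{equation}
for $a\le s<t\le b$. If also $\mu(\{a\})=0$, then $\D y=v\mu$.

\section{Main result}\label{S:main}

Let $\C\in\BVr([a,b];\Conv)$ and $S\subseteq\oc{a,b}$. For each $t\in S$ let $g_t:\C(t-)\to\C(t)$ be nonexpansive, and assume that
\begin{equation}\label{summable}
 \sum_{t\in S}c_t<\infty,\qquad\text{where}\quad
 c_t:=\sup_{x\in\C(t-)}\norm{g_t(x)-x}.
\end{equation}
A \emph{solution} with initial value $y_0\in\C(a)$ is a function $y\in\BVr([a,b];\Hs)$ such that, for some measure $\mu$ and some $v\in L^1(\mu;\Hs)$,
\begin{alignat}{2}
 &y(t)\in\C(t) &\qquad&\forall t\in[a,b],\label{P1}\\
 &\D y=v\mu, &&\label{P2}\\
 &{-v(t)}\in N_{\C(t)}(y(t)) &&\text{for $\mu$-a.e. } t\in[a,b]\setminus S,\label{P3}\\
 &y(t)=g_t(y(t-)) &&\forall t\in S,\label{P4}\\
 &y(a)=y_0. &&\label{P5}
\end{alignat}
Condition \eqref{P4} makes sense because \eqref{P1} and \eqref{dist} imply $y(t-)\in\C(t-)$.

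\begin{Thm}[Recupero--Santambrogio]\label{T:main}
Under the above assumptions the following hold.
\begin{enumerate}
\item[(i)] For every $y_0\in\C(a)$ there is a solution $y$ such that, for $a\le s<t\le b$,
\begin{equation}\label{variation}
 \V(y,[s,t])\le\V(\C,[s,t])+\sum_{r\in S\cap\oc{s,t}}\bigl(c_r-d_H(\C(r-),\C(r))\bigr).
\end{equation}
\item[(ii)] Let $S$ be countable. If $y_1,y_2$ are solutions with arbitrary initial values, then $t\mapsto\norm{y_1(t)-y_2(t)}^2$ is nonincreasing. In particular, each initial value has exactly one solution.
\end{enumerate}
\end{Thm}

This is \cite[Theorem 3.1]{RecSan18}, with two necessary corrections to the wording of the arXiv version.

\begin{Rem}
The countability of $S$ is tacit in \cite{RecSan18}. The proof there begins by discarding the points with $c_t=0$, and the remaining set is countable by \eqref{summable}. Without some such convention uniqueness fails. Indeed, if $\C\equiv\Hs=\R$, $S=\oc{a,b}$ and $g_t=\Id$, then $y(t)=y_0+\lambda(t-a)$ is a solution for every $\lambda\in\R$. Remark \ref{R:sharp} determines exactly which sets $S$ can be allowed in (ii).
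\end{Rem}

\begin{Rem}
In \cite{RecSan18} the sum in \eqref{variation} runs over $S\cap[s,t]$. That form follows from \eqref{variation} whenever the extra term $r=s$ is absent or nonnegative, but it is false in general. Take $\Hs=\R$, $[a,b]=[0,2]$, $\C(t)=\{0\}$ for $t<1$, $\C(t)=[0,2]$ for $t\ge1$, $S=\{1\}$ and $g_1(0)=1$. It would then give $\V(y,[1,2])\le-1$.
\end{Rem}

\section{Proofs}\label{S:proofs}

Let $\rho:=\rho_\C$. The set $S_0:=\{r\in S: c_r+\rho(\{r\})>0\}$ is countable, and we define a measure $\mu$ by
\begin{equation}\label{mu}
 \mu(B):=\rho(B\setminus S_0)+\sum_{r\in B\cap S_0}c_r .
\end{equation}
By \eqref{rho}, $\mu(\{a\})=0$ and $\mu(\oc{s,t})$ is the right-hand side of \eqref{variation}. Moreover $\mu(\{t\})$ equals $c_t$ for $t\in S$, and equals $d_H(\C(t-),\C(t))$ for $t\in\oc{a,b}\setminus S$. In the latter case we define $g_t$ to be the restriction of $\Proj_{\C(t)}$ to $\C(t-)$. Now \emph{every} $t\in\oc{a,b}$ has a nonexpansive map $g_t:\C(t-)\to\C(t)$, and
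\begin{equation}\label{displacement}
 \norm{g_t(x)-x}\le\mu(\{t\})\qquad\forall x\in\C(t-).
\end{equation}

\begin{Lem}\label{L:dist}
If $z\in\Hs$ and $a\le s<t\le b$, then
\[
 d(z,\C(t))\le d(z,\C(s))+\mu(\oc{s,t}),\qquad
 d(z,\C(t-))\le d(z,\C(s))+\mu(\oo{s,t}).
\]
\end{Lem}

\begin{proof}
Put $\phi(r):=d(z,\C(r))$. By \eqref{dist} we have $\phi\in\BVr([a,b];\R)$, $\phi(r-)=d(z,\C(r-))$ and $\D\phi\le\rho$. If $r\in S_0$ and $x:=\Proj_{\C(r-)}(z)$, then
\[
 \phi(r)\le\norm{z-g_r(x)}\le\norm{z-x}+c_r=\phi(r-)+c_r,
\]
that is, $\D\phi(\{r\})\le c_r$. Hence $\D\phi\le\mu$. Evaluate this inequality on $\oc{s,t}$ and on $\oo{s,t}$.
\end{proof}

The next lemma serves for both existence and uniqueness.

\begin{Lem}\label{L:energy}
Let $\nu$ be a measure, $f\in L^1(\nu;\Hs)$ and $w(t)=w(a)+\int_{\oc{a,t}}f\de\nu$. Suppose that $\norm{w(r)}\le\norm{w(r-)}$ for all $r$ in a countable set $E\subseteq\oc{a,b}$. Then
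\[
 \norm{w(t)}^2-\norm{w(s)}^2\le2\int_{\oc{s,t}\setminus E}\ip{w}{f}\de\nu,
 \qquad a\le s<t\le b.
\]
\end{Lem}

\begin{proof}
Integrate $\ip{f(r)}{f(r')}$ over $\oc{s,t}^2$, treating the parts $r'\le r$ and $r'>r$ separately. Fubini's theorem gives
\[
 \norm{w(t)-w(s)}^2=\int_{\oc{s,t}}\ip{w(r)+w(r-)-2w(s)}{f(r)}\de\nu(r).
\]
Adding $2\ip{w(s)}{w(t)-w(s)}$ to both sides, we get
\begin{equation}\label{chain}
 \norm{w(t)}^2-\norm{w(s)}^2=\int_{\oc{s,t}}h\de\nu,\qquad
 h(r):=\ip{w(r)+w(r-)}{f(r)}.
\end{equation}
Since $w(r)-w(r-)=\nu(\{r\})f(r)$, we have $h\le2\ip{w}{f}$ everywhere. For the same reason, each $r\in E$ contributes $\nu(\{r\})h(r)=\norm{w(r)}^2-\norm{w(r-)}^2\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(i)]
Let $M:=\mu([a,b])$, and let $A:=\{t:\mu(\{t\})>0\}$ be the countable set of atoms of $\mu$. Choose finite sets $\{a,b\}\subseteq F_1\subseteq F_2\subseteq\dots\subseteq[a,b]$ such that
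\begin{equation}\label{mesh}
 \mu(A\setminus F_n)\le\frac1n,\qquad
 \mu(J)\le\frac1n\quad\text{for each component $J$ of $[a,b]\setminus F_n$}.
\end{equation}
It suffices to put into $F_n$ enough atoms, together with the points $\min\{t:\mu([a,t])\ge k/n\}$ for the integers $1\le k\le nM$.

\medskip
\emph{Step 1: the algorithm.}
Fix $n$, and write $F_n=\{t_0<\dots<t_N\}$ and $J_i:=\oo{t_{i-1},t_i}$. Starting from $x_0:=y_0$, define
\begin{equation}\label{scheme}
 p_i:=\Proj_{\C(t_i-)}(x_{i-1}),\qquad x_i:=g_{t_i}(p_i)\in\C(t_i),\qquad i=1,\dots,N.
\end{equation}
Lemma \ref{L:dist} gives $\norm{p_i-x_{i-1}}\le\mu(J_i)$, and \eqref{displacement} gives $\norm{x_i-p_i}\le\mu(\{t_i\})$. With the convention $0/0=0$, set $v_n(a):=0$ and
\begin{equation}\label{interpolant}
 v_n:=\frac{p_i-x_{i-1}}{\mu(J_i)}\ \text{ on }J_i,\qquad
 v_n(t_i):=\frac{x_i-p_i}{\mu(\{t_i\})},\qquad
 y_n(t):=y_0+\int_{\oc{a,t}}v_n\de\mu .
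\end{equation}
Then $\norm{v_n}\le1$ everywhere, $y_n(t_i-)=p_i$ and $y_n(t_i)=x_i$. We claim that
\begin{alignat}{2}
 &y_n(t)=g_t(y_n(t-)) &\qquad&\forall t\in F_n\setminus\{a\},\label{A1}\\
 &d(y_n(t),\C(t))\le 2/n &&\forall t\in[a,b],\label{A2}\\
 &\ip{y_n(t)-z}{v_n(t)}\le d(z,\C(t))+2/n &&\forall t\notin F_n,\ \forall z\in\Hs.\label{A3}
\end{alignat}
At the points of $F_n$ the claims hold by construction, so let $t\in J_i$. Then $y_n(t)$ is within $1/n$ of both $x_{i-1}$ and $p_i$. As $d(x_{i-1},\C(t))\le1/n$ by Lemma \ref{L:dist}, we get \eqref{A2}. Next let $z':=\Proj_{\C(t_i-)}(z)$. By \eqref{proj} we have $\ip{p_i-z'}{v_n(t)}\le0$, so
\[
 \ip{y_n(t)-z}{v_n(t)}\le\norm{y_n(t)-p_i}+\norm{z'-z}\le\frac1n+d(z,\C(t_i-)).
\]
Lemma \ref{L:dist} now gives \eqref{A3}.

\medskip
\emph{Step 2: convergence.}
Let $m\ge n$, $w:=y_n-y_m$ and $f:=v_n-v_m$. Outside $F_m$, \eqref{A3} and \eqref{A2} give
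\[
 \ip{w}{f}=\ip{y_n-y_m}{v_n}+\ip{y_m-y_n}{v_m}\le\frac4n+\frac4m\le\frac8n .
\]
The finite set $F_m\setminus F_n$ has measure at most $1/n$ by \eqref{mesh}, and there we use $\ip{w}{f}\le\norm{w}\norm{f}\le4M$. By \eqref{A1} and the nonexpansiveness of $g_t$, Lemma \ref{L:energy} applies with $\nu=\mu$ and $E=F_n\setminus\{a\}$. Since $w(a)=0$, it yields
\begin{equation}\label{cauchy}
 \norm{y_n(t)-y_m(t)}^2\le2\Bigl(\frac{8M}{n}+\frac{4M}{n}\Bigr)=\frac{24M}{n}
 \qquad\forall t\in[a,b].
\end{equation}
Thus $y_n$ converges uniformly to a function $y$, which satisfies \eqref{P5} and, by \eqref{A2}, also \eqref{P1}.

\medskip
\emph{Step 3: the limit is a solution.}
A subsequence of $(v_n)$ converges weakly in $L^2(\mu;\Hs)$ to some $v$. Passing to the limit in \eqref{interpolant} gives \eqref{primitive}, so $y\in\BVr([a,b];\Hs)$ and \eqref{P2} holds.

For $\eps>0$, let $Q_\eps$ be the set of $u\in L^2(\mu;\Hs)$ such that $\norm{u(t)}\le1$ for $\mu$-a.e.\ $t$ and
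\[
 \sup_{z\in\C(t)}\ip{y(t)-z}{u(t)}\le\eps\qquad\text{for $\mu$-a.e. }t\notin A .
\]
This set is convex. It is closed, because a sequence converging in $L^2$ has a subsequence converging a.e. It contains $v_n$ for all large $n$, by \eqref{A3}, the uniform convergence of $y_n$, and $\mu(F_n\setminus A)=0$. Hence $v\in Q_\eps$ for every $\eps>0$. In particular $\norm{v}\le1$ a.e., so \eqref{primitive2} gives \eqref{variation}. Taking $\eps=1/k$ for $k=1,2,\dots$, we also find that $-v(t)\in N_{\C(t)}(y(t))$ for $\mu$-a.e.\ $t\notin A$.

It remains to consider the jumps. We have $y(t)=g_t(y(t-))$ for every $t\in\oc{a,b}$. Indeed, if $t\notin A$, both sides equal $y(t-)$ by \eqref{primitive2} and \eqref{displacement}. If $t\in A$, then $t\in F_n$ for large $n$ by \eqref{mesh}, and uniform convergence lets us pass to the limit in \eqref{A1}. This proves \eqref{P4}. Finally, if $t\in A\setminus S$, then $g_t$ is the projection onto $\C(t)$, and \eqref{proj} gives
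\[
 -\mu(\{t\})\,v(t)=y(t-)-y(t)\in N_{\C(t)}(y(t)).
\]
This completes the proof of \eqref{P3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(ii)]
For $j=1,2$, let $y_j$ now denote a solution, with measure $\mu_j$ and density $v_j$. Put $\nu:=\mu_1+\mu_2$, write $\mu_j=\theta_j\nu$ with a scalar density $\theta_j\ge0$, and set $f_j:=\theta_jv_j$. Then $\D y_j=f_j\nu$. Since $\theta_j$ vanishes $\nu$-a.e.\ on any $\mu_j$-null set, we have $-f_j(t)\in N_{\C(t)}(y_j(t))$ for $\nu$-a.e.\ $t\notin S$. Hence $w:=y_1-y_2$ and $f:=f_1-f_2$ satisfy
\[
 \ip{w}{f}=\ip{y_1-y_2}{f_1}+\ip{y_2-y_1}{f_2}\le0\qquad\text{$\nu$-a.e.\ outside $S$}.
\]
For $r\in S$, \eqref{P4} gives $\norm{w(r)}\le\norm{w(r-)}$. Lemma \ref{L:energy} with $E=S$ shows that $\norm{w}^2$ is nonincreasing.
\end{proof}

\begin{Rem}\label{R:sharp}
The conclusion of (ii) holds whenever $S$ has no uncountable compact subset. In the last proof, the function $h$ of \eqref{chain} is nonpositive $\nu$-a.e.\ outside $S$ and at every atom of $\nu$ in $S$. Up to a null set, $\{h>0\}$ is thus a Borel subset of $S$ containing no atom. Its compact subsets are countable, hence null, and inner regularity gives $h\le0$ $\nu$-a.e.

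No weaker condition on $S$ alone suffices. An uncountable compact subset of $S$ carries a nonatomic probability measure $\sigma$. For $\C\equiv\R$ and $g_t=\Id$, all the functions $y(t)=y_0+\lambda\sigma([a,t])$, $\lambda\in\R$, are then solutions.
\end{Rem}

\section{Applications}\label{S:appl}

For applications of the theorem to moving sets that are not right continuous, and to the play operator, see \cite[Section 5]{RecSan18}. The two consequences below come from the present proof.

\subsection{The classical sweeping process}
If $S=\varnothing$, the measure \eqref{mu} is $\rho_\C$. Section \ref{S:proofs} is then a proof of the theorem of Moreau \cite{Mor77} on which \cite{RecSan18} relies.

\begin{Cor}
For $\C\in\BVr([a,b];\Conv)$ and $y_0\in\C(a)$, problem \eqref{classical} has exactly one solution $y\in\BVr([a,b];\Hs)$. One can take $\mu=\rho_\C$ and $\norm{v}\le1$, so that $\V(y,[s,t])\le\V(\C,[s,t])$ for $a\le s<t\le b$. The distance between two solutions is nonincreasing in time.
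\end{Cor}

\subsection{An error bound}
Each approximation uses only finitely many projections and jump maps, and its error can be bounded explicitly.

\begin{Cor}
In the setting of Theorem \ref{T:main}, let $S$ be countable and let $y$ be the solution with initial value $y_0$. Let $\mu$ be given by \eqref{mu}, and let $F_n\supseteq\{a,b\}$ be any finite subset of $[a,b]$ satisfying \eqref{mesh}. Then the function $y_n$ defined by \eqref{scheme}--\eqref{interpolant} satisfies
\[
 \sup_{t\in[a,b]}\norm{y_n(t)-y(t)}^2\le\frac{24}{n}\Bigl(\V(\C,[a,b])+\sum_{t\in S}c_t\Bigr).
\]
\end{Cor}

\begin{proof}
Extend $F_n$ to an increasing sequence $(F_m)_{m\ge n}$ satisfying \eqref{mesh}. The functions $y_m$ converge to a solution, which is $y$ by uniqueness. Let $m\to\infty$ in \eqref{cauchy}, and bound $M$ by means of \eqref{mu}.
\end{proof}

\end{document}
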